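# On Exact Optimality of Forward Stepwise Regression for Best Subset Selection in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when forward stepwise regression returns the exact solution of best subset selection, with no assumption on the signal strength. For every design with $d$ columns and coherence $\mu$, every $k$-sparse coefficient vector and every level of Gaussian noise, we prove that $k$ forward steps find the best subset of size $k$ except with probability $\mathcal{O}((\mu k\log d)^2+1/d)$. For Gaussian designs with $n$ rows, this gives exact optimality up to $k\approx\sqrt n$. We prove that this threshold is correct up to logarithmic factors: above it, under pure noise, a single swap improves the stepwise solution with probability tending to one. Finally, for designs of coherence $n^{-1/2}$, no polynomial time algorithm improves the exponent $1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

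## 1 Introduction

Suppose that we observe a response $y\in\mathbb{R}^n$ and a design $X=[x_1,\dots,x_d]\in\mathbb{R}^{n\times d}$, where $d$ may be much larger than $n$. Best subset selection asks for the $k$ columns that give the smallest residual sum of squares,

$$\widehat S=\operatorname*{argmin}_{|S|=k}\mathcal{R}(S),\qquad \mathcal{R}(S)=\min_{\beta}\|y-X_S\beta\|_2^2. \tag{1.1}$$

This problem is NP-hard (Natarajan, 1995). Its usual substitute is forward stepwise regression, which starts from the empty set and repeatedly adds the column that decreases $\mathcal{R}$ the most. When the two methods agree is an old question (Berk, 1978; Huo and Ni, 2007). Integer programming has made large comparisons possible (Bertsimas et al., 2016), and Hastie et al. (2020) found that the two perform very similarly, at low as well as high signal-to-noise ratios.

**Related Work:** Existing guarantees are of three kinds. Here $\mu$ denotes the largest absolute correlation between two columns.

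The first kind bounds the approximation ratio of greedy selection (Gilbert et al., 2003; Tropp, 2004; Das and Kempe, 2008, 2011). For example, forward stepwise attains a fraction $1-\mathcal{O}(\mu k)$ of the optimal explained sum of squares. These results do not identify the selected set.

The second kind identifies the set when all relevant coefficients are large compared with the noise. Such results cover forward methods (Donoho et al., 2006; Cai and Wang, 2011), backward elimination (Couvreur and Bresler, 2000; Ament and Gomes, 2021) and splicing (Zhu et al., 2020).

The third kind tests a computed solution for optimality (Gribonval et al., 2006; Huo and Ni, 2007). These tests require the smallest fitted coefficient to exceed a norm of the largest residual correlations, so they also need a clear gap between selected and unselected variables.

On the negative side, Çivril (2017) gives hardness results at small coherence for worst-case responses.

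**Motivation:** There is no such gap when some signals are weak, or when $k$ exceeds the true sparsity. The latter happens whenever $k$ is tuned over a range. In these cases $\widehat S$ is a random set that contains noise variables, and its weakest member is nearly tied with the strongest excluded variable. Support recovery arguments then say nothing about whether a greedy method finds $\widehat S$.

**Our Contribution:** We prove three results.

1. Forward stepwise is exactly optimal with high probability whenever $\mu k\log d$ is small. This holds for every fixed design and every $k$-sparse signal, including zero, and it extends to misspecified models.
2. For Gaussian designs, this guarantee has a threshold at $k=\sqrt n$, up to logarithmic factors. The failure above the threshold is unconditional.
3. Over incoherent designs, no efficient algorithm has a polynomially larger range than forward stepwise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

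We know of no earlier result that proves exact optimality of forward stepwise on general incoherent designs without a signal strength condition, or that locates the point where it fails.

**Organization:** Section 2 describes the algorithm and an optimality test. Section 3 states the results, and Section 4 discusses their limits. Section 5 proves the theorems from intermediate lemmas, whose proofs are in the Appendix.

**Notations:** Rescaling columns affects neither method, so we take $\|x_j\|_2=1$. For an index set $A$, $P_A$ is the orthogonal projection onto the span of $\{x_j\}_{j\in A}$. We write $Q_A=I-P_A$ and $r_A=Q_Ay$, and $\beta^A$ is the vector of least squares coefficients on $A$. For matrices, $\|\cdot\|_2$ is the operator norm. The all-ones vector is $\mathbf 1$, and $\phi$ is the standard normal density. Positive constants $c,C$ may change from line to line.

## 2 Forward Stepwise Algorithm

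Adding a column $j$ to a set $A$ decreases $\mathcal{R}$ by the square of its *score* $|\langle x_j,r_A\rangle|/\|Q_Ax_j\|_2$. Forward stepwise maximizes the score. Orthogonal matching pursuit (OMP) maximizes its numerator.

---

**Algorithm 1** Forward Stepwise Regression

**Input:** $X,y,k$. **Initialize:** $A_0\leftarrow\emptyset$.

**For** $t=1,\dots,k$: let $j_t\notin A_{t-1}$ have the largest score, and set $A_t\leftarrow A_{t-1}\cup\{j_t\}$.

**Return:** $A_k$.

---

A set of size $k$ is *swap-optimal* if no exchange of one member for one non-member decreases $\mathcal{R}$. Every solution of (1.1) is swap-optimal.

Fix $\mu>0$ such that $|\langle x_i,x_j\rangle|\le\mu$ for all $i\ne j$. Our analysis compares the sorted coefficients of a set with an increasing sequence of thresholds.

**Definition 2.1.** *For $|S|=k$, let $\rho_S=\|X^\top r_S\|_\infty$, and let $b_S(1)\le\dots\le b_S(k)$ be the sorted values of $|\beta^S_i|$. The number of **contested variables** of $S$ is*

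$$\ell(S)=\max\{m\le k:\ b_S(m)\le(1+13\mu m)\rho_S\},$$

*with $\ell(S)=0$ if no $m\geq 1$ qualifies.*

**Remark 2.2.** *When $\mu k\le1/100$, the condition $\ell(S)=0$ certifies that $S$ is the unique solution of (1.1); see Lemma 5.1. It requires the smallest coefficient to exceed $\rho_S$ only by the factor $1+13\mu$.*

## 3 Statistical and Computational Theories

Our positive result uses two assumptions. The first places no restriction on the mean of the response.

**Assumption 1.** *The design is fixed, $k<d$, and $y=f+\sigma g$ with $f\in\mathbb{R}^n$, $\sigma>0$ and $g\sim N(0,I_n)$.*

We measure the misspecification of the model by

$$\nu=\sigma^{-1}\min_{|S|=k}\|X^\top Q_Sf\|_\infty .$$

If $f=X\theta^*$ with $\|\theta^*\|_0\le k$, then $\nu=0$, whatever the sizes of the entries of $\theta^*$. The second assumption concerns the coherence.

**Assumption 2.** *For some $\delta\in(0,1)$ and $\lambda=\sqrt{2\log(4d/\delta)}$, we have $\alpha:=1300\,\mu k\lambda(\lambda+\nu)\le1/2$.*

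### 3.1 Statistical Theory

**Theorem 3.1** (Exact Optimality). *Under Assumptions 1 and 2, $\widehat S$ is almost surely unique, and*

$$\mathbb{P}(A_k\ne\widehat S)\le\delta+2\alpha^2,\qquad \mathbb{P}(\ell(\widehat S)>0)\le\delta+2\alpha .$$

*On the event $\ell(\widehat S)=0$, both forward stepwise and OMP return $\widehat S$, and no other set is swap-optimal.*

The proof is in Section 5.1. For $k$-sparse signals with $d\to\infty$ and $\mu k\log d\to0$, the theorem has three consequences, each with probability tending to one:

(1) Forward stepwise and best subset selection are the same estimator, even where neither recovers the true support.

(2) The test in Remark 2.2 certifies this from the data.

(3) Local search by swaps can only stop at the global optimum.

**Corollary 3.2.** *Let $X$ have independent $N(0,1)$ entries before normalization, and let $y=X\theta^*+\sigma g$ with $g$ independent of $X$. For every $\sigma>0$ and $\|\theta^*\|_0\le k<d$,*

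$$\mathbb{P}(A_k\ne\widehat S)\le\frac{Ck^2\log^3d}{n}+\frac2d .$$

Thus forward stepwise is exact for $k=o(\sqrt n/\log^{3/2}d)$. The next theorem shows that the exponent cannot be improved.

**Theorem 3.3** (Failure Above the Threshold). *For each $\gamma\in(0,1)$ there is a constant $C_0$ with the following property. Let $X$ be Gaussian as in Corollary 3.2, let $\theta^*=0$, and suppose that*

$$k^{1+\gamma}\le d\le n^{1/\gamma},\qquad \sqrt n\,\log^{C_0}n\le k\le n/\log^{C_0}n .$$

*Then the probability that $A_k$ is swap-optimal tends to zero as $n\to\infty$. In particular, $\mathbb{P}(A_k=\widehat S)\to0$.*

The proof is in Section 5.2. The restricted isometry constant of order $2k$ tends to zero throughout this range. A small restricted isometry constant therefore does not suffice for exact optimality.

### 3.2 Computational Theory

For $n\times n$ designs of coherence at most $n^{-1/2}$ and $k$-sparse signals, Theorem 3.1 covers $k=o(\sqrt n/\log n)$. Polynomially beyond this range, even approximation is hard.

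**Theorem 3.4** (Hardness). *There is $c_0>0$ such that the following holds for every $\kappa>1/2$. Consider $n\times n$ designs with unit columns and coherence at most $n^{-1/2}$, sizes $k\le n^\kappa$, and responses $y=X\theta^*+g$ with $\|\theta^*\|_0\le k$. Suppose that a randomized polynomial time algorithm, given $k$ and polynomially many bits of $(X,y)$, returns for every such instance, with probability at least $2/3$, a set $S$ of size $k$ with*

$$\|P_Sy\|_2^2\ge(1-c_0)\|P_{\widehat S}\,y\|_2^2 .$$

*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Section 5.3.

## 4 Discussions and Future Work

The following heuristic, which ignores logarithms, explains the threshold. Near the selection boundary, consecutive scores are about $1/k$ apart. Each step perturbs the remaining scores by about $\mu$, which is $n^{-1/2}$ for Gaussian designs. Below the threshold, a variable selected $m$ steps before the end has a margin of order $m/k$, and the remaining steps cannot erase it. Above the threshold, the perturbations exceed the spacing, and some selected variables end up below the boundary.

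Our results leave several questions open. They locate the Gaussian threshold only up to logarithmic factors, and we have not optimized the constants. Theorem 3.3 treats pure noise, which rules out a guarantee for all signals but does not describe each signal. Theorem 3.4 concerns worst-case incoherent designs and makes no claim about other algorithms on Gaussian designs.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.1

Assumption 2 implies $\mu k\le1/100$, so any $k+1$ columns are linearly independent. Hence $\mathcal{R}(S)-\mathcal{R}(T)$ is a nonzero quadratic form in $y$ for distinct sets $S,T$ of size $k$, and $\widehat S$ is almost surely unique. Likewise, $\rho_S>0$ almost surely for all $S$.

We use three lemmas, proved in Appendix A. The first two are deterministic and need only $\mu k\le1/100$.

**Lemma 5.1.** *Let $T$ be swap-optimal, let $|S|=k$, and let $m=|S\setminus T|\ge1$. Then $b_S(m)\le(1+13\mu m)\rho_S$ and $\rho_T\le2\rho_S$. In particular, if $\ell(S)=0$, then $S$ is the only swap-optimal set.*

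The second lemma adapts the coherence argument of Tropp (2004). The benefit of graded coefficient sizes in that argument was studied by Herzet et al. (2016).

**Lemma 5.2.** *Let $A\subset S$, $|S|=k$ and $|S\setminus A|>\ell(S)$. From $A$, the next step of forward stepwise or OMP selects a member of $S$.*

The third lemma shows that the optimum has few contested variables. It is in the spirit of the winner gap bounds of Beier and Vöcking (2006).

**Lemma 5.3.** *Under Assumptions 1 and 2, there is an event $\mathcal{E}$ with $\mathbb{P}(\mathcal{E})\ge1-\delta$ such that $\mathbb{P}(\mathcal{E},\ \ell(\widehat S)=m)\le\alpha^m$ for all $m\ge1$.*

If $\ell(\widehat S)\le1$, then Lemma 5.2 gives $A_{k-1}\subset\widehat S$. The last step minimizes $\mathcal{R}$ over all extensions of $A_{k-1}$, so $A_k=\widehat S$. Summing Lemma 5.3 over $m\ge2$ and over $m\ge1$ gives the two probability bounds. The final claim follows from Lemmas 5.1 and 5.2. $\square$

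For Corollary 3.2, the spherical tail bound $\mathbb{P}(|\langle x_i,x_j\rangle|>t)\le2e^{-nt^2/2}$ shows that $\mu=\sqrt{6\log d/n}$ is admissible with probability at least $1-1/d$. Condition on $X$ and apply Theorem 3.1 with $\nu=0$ and $\delta=1/d$. If $\alpha>1/2$, the claim is trivial for large $C$. $\square$

### 5.2 Proof of Theorem 3.3

Condition on $y$ and rescale it so that $\|y\|_2=\sqrt n$. The columns are independent and uniform on the unit sphere. We run $k+1$ steps; ties have probability zero. Define the scales

$$\Lambda=\sqrt{\log n},\quad \epsilon=\frac{\Lambda}{\sqrt n},\quad N=\Big\lceil\frac{k^2\Lambda^4}{n}\Big\rceil,\quad \tau=\epsilon\sqrt N,\quad \psi(a)=\epsilon\sqrt{a\log\Lambda}.$$

In this proof $n$ is large, and constants depend on $\gamma$ but not on $C_0$. We choose $C_0$ last, so that $\Lambda^Kk/n\to0$ and $\Lambda^K/N\to0$ for each of the finitely many exponents $K$ that occur. For $a\geq N$ we then have

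$$\tau\asymp\frac{k\Lambda^3}{n},\quad k\Lambda\tau\asymp N=o(k),\quad \Lambda\epsilon\sqrt k=o(1/\Lambda),\quad \Lambda\epsilon\le\tau\le\epsilon\sqrt a\le\psi(a)\le\Lambda\epsilon\sqrt a .$$

Define $\zeta>0$ by $d\,\phi(\zeta)=k\Lambda$. Since $\log(d/k)\asymp\log n$, we have $\zeta\asymp\Lambda$.

Write $Q_t=Q_{A_t}$, $r_t=Q_ty$ and $z_j(t)=\langle x_j,r_t\rangle$. Column $j$ is *alive* at time $t$ if $j\notin A_t$. Let $u_t$ be the Gram–Schmidt vectors of $x_{j_1},x_{j_2},\dots$, signed so that $c_t=\langle u_t,y\rangle>0$. Then $c_t$ is the winning score at step $t$, and $r_t=r_{t-1}-c_tu_t$. Let $v_t=\pm x_{j_t}$, signed so that $\langle v_t,u_t\rangle>0$, and put $\bar c=c_{k+1}$.

We group the steps in pairs. For odd $t<k$, set

$$h_t=\sqrt{c_t^2+c_{t+1}^2},\quad p_t=\frac{c_tu_t+c_{t+1}u_{t+1}}{h_t},\quad q_t=\frac{c_{t+1}u_t-c_tu_{t+1}}{h_t},\quad D_{st}=\langle v_s,q_t\rangle .$$

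For an integer $a\in[N,k-1]$, let

$$W_a=\{k-a+1,\dots,k\},\qquad \mathcal{P}_a=\{t\in W_a:\ t\text{ odd},\ t+1\le k-a/2\}.$$

The four lemmas below are proved in Appendix B. The first collects routine bounds.

**Lemma 5.4.** *With probability tending to one, the following event $\mathcal{T}$ holds.*

*(a) For disjoint $A,J$ of size at most $k$, $\|X_J^\top Q_AX_J-I\|_2\le C\Lambda\sqrt{|J|/n}+Ck\Lambda^2/n$.*

*(b) If $j$ is alive at time $t\le k$ and $s\le t$, then $|z_j(t)|\le C\Lambda$ and $|z_j(t)-z_j(s)|\le C\Lambda\epsilon\sqrt{t-s}$. If $t\geq1$, also $|\langle x_j,u_t\rangle|\le C\epsilon$.*

*(c) For $t\le k+1$, $\zeta-C/\Lambda\le c_t\le C\Lambda$. Moreover, $\min_{t\le k-N}c_t\le\zeta+C/\Lambda$.*

*(d) For every $a$ and every $s\in(k-a/2,k]$, we have $|D_{st}|\ge1/(20\sqrt n)$ for at least three quarters of the $t\in\mathcal{P}_a$.*

By (a) and (b), the score of an alive column lies between $|z_j(t)|$ and $|z_j(t)|+C\tau$. Hence on $\mathcal{T}$, for $1\le s\le t\le k+1$,

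$$c_t=\langle v_t,r_{t-1}\rangle+\mathcal{O}(\tau),\qquad c_t\le c_s+C\Lambda\epsilon\sqrt{t-s}+C\tau. \tag{5.1}$$

The second lemma finds a final window in which the winning score falls little, and the selected columns rise little before their selection.

**Lemma 5.5.** *With probability tending to one, there is $a\in[N,k-1]$ such that*

$$c_{k-a}\le\bar c+C\psi(a),\qquad \sum_{s\in W_a}\Delta_s\le Ca\psi(a),\quad\text{where }\Delta_s=\langle v_s,r_{s-1}-r_{k-a}\rangle .$$

Let $\tilde y=y-\bar c\sum_{s\le k}v_s$ and $m_t=\langle u_t,\tilde y\rangle$. We will see that $m_t$ approximates the amount by which the final coefficient of $v_t$ exceeds $\bar c$. For odd $t<k$, we have $u_t=(c_tp_t+c_{t+1}q_t)/h_t$ and $q_t\perp y$. Therefore

$$m_t=M_t-\frac{\bar c\,c_{t+1}}{h_t}\sum_{s=t+2}^kD_{st},\qquad M_t=\frac{c_t}{h_t}\langle p_t,\tilde y\rangle-\frac{\bar c\,c_{t+1}}{h_t}\langle q_t,v_t+v_{t+1}\rangle. \tag{5.2}$$

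Call $t\in W_a$ *deficient* if $m_t<-\psi(a)$. Call $t\in\mathcal{P}_a$ *exposed* if $M_t\le C_1\psi(a)$ and at least $a/4$ of the numbers $|D_{st}|$, $t+2\le s\le k$, are at least $1/(20\sqrt n)$. The constant $C_1$ is supplied by the next lemma.

**Lemma 5.6.** *There is $C_1$ such that the following holds. Suppose that $\mathcal{T}$ holds, $a$ is as in Lemma 5.5, and $A_k$ is swap-optimal. Then at least $a/20$ indices are exposed, and at most $C\Lambda^{12}(k/n)a$ are deficient.*

The last lemma uses reflections of the columns that leave the stepwise path unchanged.

**Lemma 5.7.** *There is a constant $K$ such that, with probability tending to one, every $a\in[N,k-1]$ with at least $a/20$ exposed indices has at least $\Lambda^{-K}a$ deficient indices.*

Since $\Lambda^{K+12}k/n\to0$, Lemma 5.6 shows that $A_k$ cannot be swap-optimal on the events of Lemmas 5.4, 5.5 and 5.7. $\square$

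### 5.3 Proof of Theorem 3.4

Maximum independent set is APX-complete on 3-regular graphs (Alimonti and Kann, 2000). With the PCP theorem (Arora et al., 1998), this makes it NP-hard to estimate their independence number within some fixed relative error.

Let $\Gamma$ be the adjacency matrix of such a graph, with $M$ vertices and independence number $\iota\ge M/4$. All limits are as $M\to\infty$. Put $B=M^q$, $n=B^2$ and $k=MB$, where the fixed integer $q\ge2$ is large enough that $k\le n^\kappa$. Define

$$G=I_k+\frac{1}{12B}\,\Gamma\otimes\mathbf 1_B\mathbf 1_B^\top,\qquad X=\operatorname{diag}(G^{1/2},I_{n-k}).$$

The columns have unit norm, the coherence is $1/(12B)\le n^{-1/2}$, and $\|G-I\|_2=1/4$.

Let $L=2\log(n/k)$ and $\omega^2=13L/12$. Let $\theta^*$ equal $4\omega/5$ on the first $k$ coordinates and zero elsewhere. Then the first $k$ coordinates of $z=X^\top y$ equal $\omega\mathbf 1$ plus a noise vector of norm $\mathcal{O}_P(\sqrt k)$. The others are independent standard normals.

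Split a set $S$ of size $k$ into its part $S_1$ in the first $k$ coordinates and the remainder $S_0$. Let $G_{S_1}$ be the corresponding principal submatrix of $G$. Uniformly in $S$,

$$\|P_Sy\|_2^2=\omega^2\,\mathbf 1^\top G_{S_1}^{-1}\mathbf 1+\sum_{j\in S_0}z_j^2+o_P(kL).$$

Among the $z_j^2$ with $j>k$, the $k$-th largest is at least $(1-o_P(1))L$. Also, $\mathbb{E}\sum_{j>k}(z_j^2-L)_+\le2ne^{-L/2}=2k$. So the best $S_0$ of a given size contributes $|S_0|L+o_P(kL)$, uniformly in that size.

Let $E=G_{S_1}-I$. We have $G_{S_1}^{-1}=I-E+EG_{S_1}^{-1}E$ and $\|G_{S_1}^{-1}\|_2\le4/3$, and the entries of $E\mathbf 1$ lie in $[0,1/4]$. Let $\pi_u$ be the fraction of the block of vertex $u$ that lies in $S_1$. Then

$$\mathbf 1^\top G_{S_1}^{-1}\mathbf 1\le|S_1|-\frac23\mathbf 1^\top E\mathbf 1=B\sum_u\pi_u-\frac B9\sum_{\text{edges }uv}\pi_u\pi_v .$$

Consequently

$$\|P_Sy\|_2^2\le kL+\frac{BL}{12}\Big(\sum_u\pi_u-\sum_{\text{edges }uv}\pi_u\pi_v\Big)+o_P(kL).$$

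The bracket is multilinear, so it is maximized at the indicator of a vertex set. There it is at most $\iota$, because deleting one endpoint of each induced edge leaves an independent set. The blocks of a maximum independent set have $E=0$ and attain the bound. Thus

$$\|P_{\widehat S}\,y\|_2^2=kL\Big(1+\frac{\iota}{12M}+o_P(1)\Big).$$

The instance can be sampled to any polynomial precision in polynomial time. The value of the returned set therefore estimates $\iota/M$ within $13c_0+o(1)$, with probability at least $2/3-o(1)$. For small $c_0$, this solves an NP-hard problem. $\square$

## A Proofs of Intermediate Results for Theorem 3.1

We begin with two inequalities. Let $\mu k\le1/100$, $|A|\le k$ and $j\notin A$. The eigenvalues of $X_A^\top X_A$ lie in $[1/2,2]$, so $\|P_Ax_j\|_2^2\le2k\mu^2\le\mu$. Hence, for distinct $i,j\notin A$,

$$1-\mu\le\|Q_Ax_j\|_2^2\le1,\qquad|\langle x_i,Q_Ax_j\rangle|\le2\mu. \tag{A.1}$$

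The second inequality does not use coherence. Let $T$ be swap-optimal, $i\in T$, $j\notin T$ and $A=T\setminus\{i\}$. Then $r_A=r_T+\beta_i^TQ_Ax_i$, and

$$\langle x_j,r_A\rangle^2\le\mathcal{R}(A)-\mathcal{R}(A\cup\{j\})\le\mathcal{R}(A)-\mathcal{R}(T)\le(\beta_i^T)^2 .$$

It follows that

$$|\langle x_j,r_T\rangle|\le\big(1+|\langle x_j,Q_Ax_i\rangle|\big)\,|\beta_i^T|. \tag{A.2}$$

### A.1 Proof of Lemma 5.1

Let $A=S\cap T$, $B=S\setminus T$, $D=T\setminus S$ and $J=B\cup D$. Put $h=(\beta_B^S,-\beta_D^T)$ and $H=\|h\|_\infty$. Since

$$r_A=r_S+Q_AX_B\beta_B^S=r_T+Q_AX_D\beta_D^T,$$

we have

$$X_J^\top Q_AX_Jh=X_J^\top(r_T-r_S)=(X_B^\top r_T,\ -X_D^\top r_S).$$

By (A.1), the left side differs from $h$ by at most $4\mu mH$ in each coordinate. Therefore

$$\|\beta_D^T\|_\infty\le\rho_S+4\mu mH,\qquad\|\beta_B^S\|_\infty\le\rho_T+4\mu mH .$$

By (A.1) and (A.2), $\rho_T\le(1+2\mu)\|\beta_D^T\|_\infty$. Together these give $H\le(1+2\mu)\rho_S+9\mu mH$. Since $\mu m\le1/100$, we obtain $H\le(1+13\mu m)\rho_S$. Both claims follow, because $b_S(m)\le H$ and $\rho_T\le(1+2\mu)H$. $\square$

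### A.2 Proof of Lemma 5.2

Let $B=S\setminus A$, $m=|B|$ and $b=\|\beta_B^S\|_\infty$. Since $m>\ell(S)$, we have $b\ge b_S(m)>(1+13\mu m)\rho_S$, and hence $\rho_S<(1-4\mu m)b$.

Now apply (A.1) to $r_A=r_S+Q_AX_B\beta_B^S$. Under either selection rule, the index attaining $b$ has criterion at least $(1-2\mu m+\mu)b$. Every $j\notin S$ has criterion at most

$$\frac{\rho_S+2\mu mb}{1-\mu}<\frac{(1-2\mu m)b}{1-\mu}\le(1-2\mu m+\mu)b .\qquad\square$$

### A.3 Proof of Lemma 5.3

Take $\sigma=1$ and $\bar\rho=2(\nu+\lambda)$, and define

$$\mathcal{E}=\{\|X^\top(y-f)\|_\infty\le\lambda,\ \ \widehat S\text{ is unique},\ \ 0<\rho_{\widehat S}\le\bar\rho\}.$$

Let $S_0$ attain the minimum defining $\nu$. Lemma 5.1 gives $\rho_{\widehat S}\le2\rho_{S_0}\le2\nu+2\|X^\top Q_{S_0}g\|_\infty$. A union bound then gives $\mathbb{P}(\mathcal{E}^c)\le4de^{-\lambda^2/2}=\delta$.

Fix $S$, a subset $I\subseteq S$ of size $m$, and signs $s\in\{\pm1\}^I$. Let $F$ be the set of $y\in\mathcal{E}$ for which $\widehat S=S$, $\ell(S)=m$, and the $m$ coefficients of smallest magnitude are indexed by $I$ and have signs $s$. By (A.1) and (A.2), on $F$ we have

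$$(1-2\mu)\rho_S\le s_i\beta_i^S\le(1+13\mu m)\rho_S\qquad(i\in I). \tag{A.3}$$

This interval is shorter than $w=16\mu m\bar\rho$. Assumption 2 gives $\lambda w\le1$, so $L=\lfloor1/(\lambda w)\rfloor\ge1/(2\lambda w)$. For $p\in\{1,\dots,L\}^I$, consider the translate $F+\xi_p$, where

$$\xi_p=w\sum_{i\in I}p_is_ix_i .$$

The translation fixes $r_S$ and $\rho_S$. It increases $s_i\beta_i^S$ by $wp_i$ for $i\in I$ and fixes the other coefficients. We use three facts about these translates.

*They are disjoint.* A translated point determines $\rho_S$ and its own coefficients, so by (A.3) it determines $p$.

*The set $S$ is the unique optimum on each of them.* After translation, every coefficient has magnitude above $(1+13\mu m)\rho_S$. For $i\in I$ this follows from (A.3), and for $i\notin I$ from $\ell(S)=m$. No $b_S(m')$ decreases, so the indices $m'>m$ still fail the inequality in Definition 2.1. Thus $\ell(S)=0$ after translation, and Lemma 5.1 applies.

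*Each has probability at least $e^{-2m}\mathbb{P}(F)$.* For $y\in F$ we have $|\langle\xi_p,y-f\rangle|\le m$ and $\|\xi_p\|_2^2\le2m/\lambda^2\le2m$. So the Gaussian density decreases by a factor of at most $e^{2m}$.

These facts give

$$\mathbb{P}(F)\le(2e^2\lambda w)^m\,\mathbb{P}\big(\widehat S=S,\ \operatorname{sign}\beta_I^S=s\big).$$

Summing over $s$, $I$ and $S$, we obtain

$$\mathbb{P}(\mathcal{E},\ \ell(\widehat S)=m)\le\binom km(2e^2\lambda w)^m\le\big(64e^3\mu k\lambda(\lambda+\nu)\big)^m\le\alpha^m .\qquad\square$$

## B Proofs of Intermediate Results for Theorem 3.3

We use two facts about a uniform unit vector $x$. First, in dimension $n'$, $\langle x,v\rangle$ is sub-Gaussian with variance proxy $\|v\|_2^2/n'$.

Second, in dimension $n$, the density $\phi_r$ of $\langle x,r\rangle$ is proportional to $(1-z^2/\|r\|_2^2)^{(n-3)/2}$, which decreases in $|z|$. If $n-Ck\Lambda^2\le\|r\|_2^2\le n$, then $\phi_r=(1+o(1))\phi$ uniformly on $|z|\le C\Lambda$. For such $r$ and any fixed $C'$, the definition of $\zeta$ gives

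$$d\,\phi_r(z)\le Ck\Lambda\ \text{ if }|z|\ge\zeta-C'/\Lambda,\qquad d\,\phi_r(z)\ge ck\Lambda\ \text{ if }|z|\le\zeta+C'/\Lambda. \tag{B.1}$$

### B.1 Proof of Lemma 5.4

(a) With probability tending to one, $\|X_J^\top X_J-I\|_2\le C\Lambda\sqrt{|J|/n}$ for all $|J|\le2k$. This is the standard restricted isometry bound (Baraniuk et al., 2008), which is preserved by column normalization. It gives $\|X_A^\top X_J\|_2\le C\Lambda\sqrt{k/n}$, and hence $\|X_J^\top P_AX_J\|_2\le Ck\Lambda^2/n$.

(b) While $j$ is alive, the run coincides with the run from which column $j$ is deleted, and that run is independent of $x_j$. Apply the sub-Gaussian bound to its vectors $r_t$, $u_t$ and $r_t-r_s$, and take a union bound over $j,s,t$. This gives $|\langle x_j,v\rangle|\le C\epsilon\|v\|_2$ for each of these vectors $v$. In particular, $|z_j(t)|\le C\Lambda$, so $c_t\le C\Lambda$ by (a). Therefore $\|r_t-r_s\|_2\le C\Lambda\sqrt{t-s}$, and (b) follows.

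(c) The $z_j(0)$ are independent. By the density estimate and Chernoff's bound, with probability tending to one, at least $2k$ of the $|z_j(0)|$ exceed $\zeta-C/\Lambda$, and at most $k/4$ exceed $\zeta+C/\Lambda$. By (a) and (b), each alive column has score $|z_j(0)|+o(1/\Lambda)$. Some column of the first group is alive at every step, which gives the lower bound. One of the first $k-N$ selected columns is outside the second group, which gives the bound on the minimum.

(d) In the run without $j$, the $q_t$ are orthonormal and independent of $x_j$. Write $x_j=g_j/\|g_j\|_2$ with $g_j$ standard Gaussian. With probability tending to one, $\|g_j\|_2\le2\sqrt n$ for all $j$. The events $|\langle g_j,q_t\rangle|<1/10$ are independent, and each has probability below $0.08$. Since $|\mathcal{P}_a|\ge a/5$, more than a quarter of them occur with probability at most $e^{-ca}$. Take a union bound over $j$ and $a$. Finally, if $s>k-a/2$, then $j_s$ is alive at time $t+1$ for all $t\in\mathcal{P}_a$, so the two runs have the same $q_t$. $\square$

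### B.2 Proof of Lemma 5.5

Let $\mathcal{H}_t$ be generated by the first $t$ selected indices and their columns. Given $\mathcal{H}_t$, the alive columns are independent and uniform on

$$\mathcal{K}_t=\{x:\ \|x\|_2=1,\ |\langle x,r_{s-1}\rangle|<c_s\|Q_{s-1}x\|_2\text{ for all }1\le s\le t\}.$$

Whenever we condition on $\mathcal{H}_t$, we restrict to histories that satisfy the bounds of Lemma 5.4(c) involving only $c_1,\dots,c_t$. For these histories, (B.1) applies to $r_t$.

**Step 1: Average displacement.** Let $V_t=\operatorname{span}(y,u_1,\dots,u_t)$. Let $\mathcal{G}_t$ be generated by $\mathcal{H}_t$ and the projections of all columns onto $V_t$. Membership in $\mathcal{K}_t$ depends only on this projection. So given $\mathcal{G}_t$, the components of the alive columns in $V_t^\perp$ have independent uniform directions. Also, $j_{t+1}$ and $c_{t+1}$ are $\mathcal{G}_t$-measurable.

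The projection of $u_{t+1}$ onto $V_t$ is $c_{t+1}r_t/\|r_t\|_2^2$. Hence, for $j$ alive at time $t+1$,

$$z_j(t+1)-z_j(t)=-\frac{c_{t+1}^2z_j(t)}{\|r_t\|_2^2}-c_{t+1}\xi_{j,t+1}.$$

Given $\mathcal{G}_t$ and $x_{j_{t+1}}$, the $\xi_{j,t+1}$ are independent, centered and sub-Gaussian with variance proxy $2/n$.

Fix $a\in[N,k-1]$ and a $\mathcal{G}_{k-a}$-measurable set $\mathcal{C}$ of $\mathcal{O}(\Lambda a)$ columns alive at time $k-a$. Let $T_j$ be the last time up to $k$ at which $j$ is alive. We claim that on $\mathcal{T}$, outside an event of probability at most $e^{-a}$,

$$\Big|\sum_{j\in J}\operatorname{sign}(z_j(k-a))\,\big(z_j(T_j)-z_j(k-a)\big)\Big|\le Ca\psi(a)\quad\text{for all }J\subseteq\mathcal{C},\ |J|=a. \tag{B.2}$$

Indeed, on $\mathcal{T}$ the drift terms total $\mathcal{O}(a^2\Lambda^3/n)=\mathcal{O}(a\tau)$. In the other terms, truncate $c_{t+1}$ at $C\Lambda$, which changes nothing on $\mathcal{T}$. For fixed $J$, they then form a martingale with total variance proxy $Ca^2\epsilon^2$. Its absolute value exceeds $Ka\psi(a)$ with probability at most $2\exp(-cK^2a\log\Lambda)$. There are at most $(C\Lambda)^a$ sets $J$, so a large constant $K$ proves (B.2).

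**Step 2: Choice of the window.** Let $t=k-N$ and, for a large constant $K$, let

$$L=\min_{1\le s\le t}\{c_s-K\psi(k-s)\}.$$

By Lemma 5.4(c), $L=\zeta+\mathcal{O}(1/\Lambda)$. Take an independent uniform unit vector $x$, and condition on $\langle x,r_t\rangle=z\in[0,L]$. We show that $x\in\mathcal{K}_t$ with conditional probability at least $1/2$.

The vectors $u_1,\dots,u_t$ are orthogonal to $r_t$, so the conditional law of $(\langle x,u_l\rangle)_{l\le t}$ is invariant under coordinate sign changes. Moreover,

$$\langle x,r_{s-1}\rangle=z+\sum_{l=s}^tc_l\langle x,u_l\rangle .$$

By Lévy's maximal inequality and the sub-Gaussian bound, all such sums with at most $2^i$ terms are bounded by $(K/4)\psi(2^i)$, except with probability $4\Lambda^{-cK^2}$. There are $\mathcal{O}(\Lambda^2)$ values of $i$. So for large $K$, with probability $1-o(1)$,

$$|\langle x,r_{s-1}\rangle|\le L+\tfrac K2\psi(k-s)\le c_s-\tfrac K2\psi(k-s)\qquad\text{for all }s\le t .$$

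By Markov's inequality, $1-\|Q_tx\|_2^2\le\Lambda k/n$ with probability $1-o(1)$. In that case $c_s\|Q_{s-1}x\|_2\ge c_s-o(\tau)$. Together these bounds give $x\in\mathcal{K}_t$.

By (B.1), the number of alive columns with $z_j(t)\in[L-K'\tau,L]$ is therefore conditionally binomial with mean at least $cK'k\Lambda\tau$. For a large constant $K'$, this mean is at least $4N$. So with probability tending to one there are at least $2N$ such columns.

Let $\mathcal{C}$ consist of the first $2N$ of them. At least $N$ are still alive at time $k$. By (B.2) with $a=N$, one of these has $z_j(k)\ge L-C\psi(N)$. Hence $\bar c\ge L-C\psi(N)$. If $s$ attains the minimum defining $L$, then $a=k-s$ lies in $[N,k-1]$ and satisfies $c_{k-a}\le\bar c+C\psi(a)$. With (5.1), this also gives

$$|c_s-\bar c|\le C\Lambda\epsilon\sqrt a\qquad(k-a\le s\le k+1). \tag{B.3}$$

**Step 3: The columns selected in the window.** For the $a$ of Step 2, (5.1), (B.3) and Lemma 5.4(b) show that every $j_s$ with $s\in W_a$ belongs to

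$$\mathcal{C}_a=\big\{j\text{ alive at time }k-a:\ \big||z_j(k-a)|-c_{k-a}\big|\le C\Lambda\epsilon\sqrt a\big\}.$$

They also show that $\langle v_s,r_{k-a}\rangle>0$. Hence $\sum_{s\in W_a}\Delta_s$ is a sum of the form (B.2) with $J\subseteq\mathcal{C}_a$.

It remains to bound $|\mathcal{C}_a|$, which we do for every fixed $a$. With probability $1-o(1)$, an independent uniform $x$ satisfies $|\langle x,y\rangle|\le\zeta/4$, $\|Q_{k-a}x\|_2\ge1/2$, and $|\langle x,r_s-y\rangle|\le1$ for all $s\le k-a$. Such an $x$ lies in $\mathcal{K}_{k-a}$, so this set has measure at least $1/2$. By (B.1), $|\mathcal{C}_a|$ is conditionally binomial with mean at most

$$Ck\Lambda\cdot\Lambda\epsilon\sqrt a\le C\Lambda\sqrt{Na}\le C\Lambda a .$$

Thus $|\mathcal{C}_a|=\mathcal{O}(\Lambda a)$ except with probability $e^{-a}$. Apply (B.2) to $\mathcal{C}_a$, and take a union bound over all $a\ge N$. This covers the random $a$ of Step 2. $\square$

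### B.3 Proof of Lemma 5.6

All vectors and matrices in this proof are indexed by $W_a$. Let $U_{ts}=\langle u_t,v_s\rangle$, $\mathbf c=(c_t)$ and $\mathbf m=(m_t)$. Let $\beta_s$ be the coefficient of $v_s$ in the least squares fit on $A_k$. The matrix $U$ is upper triangular with positive diagonal, and

$$U\beta=\mathbf c,\qquad\mathbf m=\mathbf c-\bar c\,U\mathbf 1=U(\beta-\bar c\mathbf 1).$$

**Step 1: Linearization.** The matrix $U^\top U$ is the Gram matrix of the vectors $Q_{k-a}v_s$. By Lemma 5.4(a) and $a\ge N$, we have $\|U^\top U-I\|_2\le\delta_a:=C\Lambda\sqrt{a/n}$ and $U_{tt}=1-\mathcal{O}(k\Lambda^2/n)$.

We recall a standard bound for Cholesky factors (cf. Edelman and Mascarenhas, 1995). Put $Z=U-I$, so that $Z+Z^\top=U^\top U-I-Z^\top Z$. A dyadic block decomposition of the upper triangle gives $\|Z\|_2\le\chi\|Z+Z^\top\|_2$ with $\chi=1+\lceil\log_2a\rceil$. So $\|Z\|_2\le\chi(\delta_a+\|Z\|_2^2)$. Since $4\chi^2\delta_a<1$, this excludes the value $\|Z\|_2=2\chi\delta_a$. The same holds for the Cholesky factors along the segment from $I$ to $U^\top U$. By continuity,

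$$\|U-I\|_2\le\eta:=C\Lambda^3\sqrt{a/n}.$$

Together with (B.3), this yields

$$\|\mathbf m\|_2\le C\Lambda^3\epsilon a,\qquad\|\beta-\bar c\mathbf 1-\mathbf m\|_2\le2\eta\|\mathbf m\|_2. \tag{B.4}$$

**Step 2: Deficient indices.** Apply (A.2) with $j=j_{k+1}$ and use Lemma 5.4(a). Swap-optimality gives $|\beta_t|\ge\bar c-C\tau$ for all $t$. Since $\tau\le\epsilon\sqrt a=o(\psi(a))$, a deficient index satisfies either $\beta_t<0$ or $|\beta_t-\bar c-m_t|>\epsilon\sqrt a$. By (B.4), the number of such indices is at most

$$\frac{4\|\mathbf m\|_2^2}{\bar c^2}+\frac{4\eta^2\|\mathbf m\|_2^2}{\epsilon^2a}\le C\Lambda^{12}\frac kn\,a .$$

By the Cauchy–Schwarz inequality, the negative parts of the $m_t$ then sum to at most

$$a\psi(a)+C\Lambda^9\sqrt{k/n}\;\epsilon a^{3/2}\le2a\psi(a).$$

**Step 3: Exposed indices.** Since $\Delta_s=-\sum_{t\in W_a,\,t<s}c_tU_{ts}$,

$$\sum_tm_t=\sum_t(c_t-\bar c\,U_{tt})+\sum_s\Delta_s+\sum_{t<s}(c_t-\bar c)U_{ts}.$$

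The last sum is at most $2\eta\sqrt a\,\|\mathbf c-\bar c\mathbf 1\|_2=o(a\psi(a))$. To bound the first, note that $j_s$ was not selected at step $k-a$, so $\langle v_s,r_{k-a}\rangle\le c_{k-a}+C\Lambda\epsilon$. By (5.1) and Lemma 5.5, $c_s\le\bar c+\Delta_s+C\psi(a)$. Lemma 5.5 now gives $\sum_tm_t\le Ca\psi(a)$. With Step 2, we conclude that

$$\sum_t|m_t|\le Ca\psi(a).$$

By (5.1), $c_{t+1}-c_t\le C\tau$. Telescoping and (B.3) therefore give $\sum_t|c_t-c_{t+1}|\le Ca\psi(a)$.

For $t\in\mathcal{P}_a$, we have $|\langle p_t,\tilde y\rangle|\le|m_t|+|m_{t+1}|$ and

$$\langle q_t,v_t+v_{t+1}\rangle=(c_{t+1}U_{tt}+c_{t+1}U_{t,t+1}-c_tU_{t+1,t+1})/h_t .$$

Since $|U_{t,t+1}|\le C\epsilon$, it follows that

$$|M_t|\le|m_t|+|m_{t+1}|+C|c_t-c_{t+1}|+C\tau .$$

Thus $\sum_{t\in\mathcal{P}_a}|M_t|\le Ca\psi(a)$. For a large constant $C_1$, at most $a/20$ indices have $M_t>C_1\psi(a)$.

Finally, use Lemma 5.4(d) and double counting. At least half of the $t\in\mathcal{P}_a$ satisfy $|D_{st}|\ge1/(20\sqrt n)$ for at least half of the $s\in(k-a/2,k]$. This gives at least $a/10$ indices $t$, each with at least $a/4$ such values of $s$. At least $a/20$ of them are exposed. $\square$

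### B.4 Proof of Lemma 5.7

**Step 1: Reflections.** Fix an ordered list $j_1,\dots,j_{k+1}$. Define $u_t,c_t,r_t,v_t,p_t,q_t$ from this list by the formulas of Section 5.2, whether or not forward stepwise selects it.

For odd $t$ and $t+2\le s\le k$, let $\Phi_{st}$ replace $x_{j_s}$ by $(I-2q_tq_t^\top)x_{j_s}$ and leave the other columns unchanged. The vector $q_t$ is a function of earlier columns in the list, so $\Phi_{st}$ preserves the law of the design. It also lies in the span of those columns, so $\Phi_{st}$ preserves every $u_l$, $c_l$ and $r_l$.

These maps are therefore commuting involutions. The map $\Phi_{st}$ reverses the sign of $D_{st}$, preserves the other $D_{s't'}$, and preserves every $M_{t'}$. Conditionally on the orbit of the design under the group they generate, the signs of the $D_{st}$ with $s\ge t+2$ are independent and uniform. The set of exposed indices is constant on each orbit.

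**Step 2: Conditioning on the path.** Let $\mathcal{L}$ be the event that forward stepwise selects the given list. It is the intersection of the constraints that each competing column has score below $c_l$ at step $l$.

For $l\ne t$, we have $r_l\perp q_t$, and $Q_lq_t$ equals $q_t$ or $0$. So $\Phi_{st}$ changes only one score, that of $j_s$ at step $t+1$. Conditionally on the orbit and on $\mathcal{L}$, the signs thus remain independent, and each is uniform on its admissible values.

The affected score is the absolute value of

$$F(w)=\frac{z+c_{t+1}w}{\sqrt{R^2+w^2}},\qquad w=\frac{c_{t+1}\langle v_s,p_t\rangle-c_tD_{st}}{h_t},$$

where $z=\langle v_s,r_{t+1}\rangle$ and $R=\|Q_{t+1}v_s\|_2$. On $\mathcal{L}\cap\mathcal{T}$ we have

$$c_l\asymp\Lambda,\qquad z\asymp\Lambda,\qquad R^2\ge1/2,\qquad\langle v_s,p_t\rangle^2+D_{st}^2\le C\epsilon^2 .$$

These bounds are constant on orbits, so we may restrict to orbits that satisfy them for all $l,s,t$. Then $F$ is positive for $|w|\le C\epsilon$. It is also increasing there, since $F'(w)$ has the sign of $c_{t+1}R^2-zw$.

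The positive sign of $D_{st}$ therefore gives the lower score, and it is admissible whenever the negative sign is. Consequently, the sums $\sum_{s\ge t+2}D_{st}$ are conditionally independent over $t$. Each stochastically dominates $\sum_s\varepsilon_s|D_{st}|$, where the $\varepsilon_s$ are independent uniform signs.

**Step 3: A lower bound on the tail.** We use the usual blocking argument for Rademacher sums (cf. Montgomery-Smith, 1990). Let $t$ be exposed. From its terms of size at least $1/(20\sqrt n)$, form $B=\lceil K_1\log\Lambda\rceil$ disjoint blocks of $\lfloor a/(4B)\rfloor$ terms each.

By the Paley–Zygmund inequality and symmetry, each block sum is at least half its standard deviation with probability at least $3/32$. The sum of all remaining terms is nonnegative with probability at least $1/2$. So with conditional probability at least $\frac12(3/32)^B\ge\Lambda^{-K_2}$,

$$\frac{\bar c\,c_{t+1}}{h_t}\sum_{s=t+2}^kD_{st}\ge c\Lambda\sqrt{Ba/n}>(C_1+1)\psi(a),$$

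provided that the constant $K_1$ is large enough. By (5.2), $t$ is then deficient.

If $a$ has at least $a/20$ exposed indices, Chernoff's bound gives at least $a\Lambda^{-K_2}/40$ deficient indices, except with conditional probability $\exp(-a\Lambda^{-K_2}/160)$. The sum of these probabilities over $a\ge N$ tends to zero. Averaging over orbits and lists, and adding $\mathbb{P}(\mathcal{T}^c)$, proves the lemma with $K=K_2+1$. $\square$
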